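# The Rate of Convergence of PAV-AdaBoost in Any Order of Updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAV-AdaBoost.finite combines $n$ fixed weak hypotheses by cycling through them and refitting to each a monotonic function bounded by $\lambda$. Wilbur, Yeganova, and Kim proved that it converges, but gave no rate. We prove convergence in every order of updating, at a rate that does not depend on the training set, and we give corresponding lower bounds. For the cyclic order, with $n\ge6$ and $\lambda\ge1$, the worst case number of rounds needed to bring the loss within a factor $e^\varepsilon$ of its minimum is $\Theta(n^3\lambda^2/\varepsilon)$ as $\varepsilon\to0$. For an arbitrary order we count passes, which are stretches of any length in which every hypothesis is updated. The worst case number of passes is $(1/\varepsilon)^{\Theta(2^{n/2})}$.

**Keywords:** boosting, isotonic regression, backfitting, rate of convergence, block coordinate descent

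## 1. Introduction

Boosting builds a classifier from weak hypotheses by reducing an exponential loss one hypothesis at a time. Schapire and Singer (1999) multiply each hypothesis by a constant. Wilbur, Yeganova, and Kim (2005) instead compose it with the best monotonic function, which the Pool Adjacent Violators (PAV) algorithm computes. Their Theorem 3 states that when a fixed set of hypotheses is updated cyclically in this way, with all functions bounded by $\lambda$, the combined score converges to the optimal score. The proof is by compactness. Our concern is how fast this happens and how much the answer owes to the cyclic order.

The algorithm is a form of exact block coordinate descent. Its least squares counterparts were shown to converge by Mammen and Yu (2007) and Fang and Meinshausen (2012). The theory of Luo and Tseng (1993) gives linear convergence for almost cyclic orders, with a ratio that depends on the data. Sun and Hong (2015) and Hong et al. (2017) give rates of order $1/t$ in terms of Euclidean Lipschitz constants and radii. For two blocks and entropic objectives, rates of order $1/t$ with constants measured in the maximum norm are known (Dvurechensky, Gasnikov, & Kroshnin, 2018; Peyré, 2026).

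These guarantees for prescribed orders require each block to return within a fixed number of steps. Without that requirement there are qualitative convergence theorems (Kiwiel, 1997). We know of no published rate in that setting which is uniform over the data.

Section 2 describes the algorithm with an arbitrary order. Section 3 proves rates that involve neither the size nor any other property of the training set. Section 4 shows that the cyclic rate has the right dependence on $n$, $\lambda$, and the number of rounds. Section 5 shows that for arbitrary orders the exponent must deteriorate as our upper bound says, halving with every two further hypotheses. The training sets needed for this are built in an appendix. Section 6 discusses the origins of the methods and what remains open.

## 2. PAV-AdaBoost in any order

Let $\{(x_i,y_i)\}_{i=1}^m$ be training data with $y_i\in\{1,-1\}$ and weights $w_i>0$. The original algorithm has unit weights. Let $h_1,\dots,h_n$, $n\ge2$, be real functions on $X=\{x_i\}$ and let $\lambda>0$. A *state* is a tuple $k=(k_1,\dots,k_n)$ of non-decreasing functions $k_j:h_j[X]\to[-\lambda,\lambda]$. Its score, loss, and *gap* are

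$$f_k=\sum_{j=1}^n k_j\circ h_j,\qquad L(k)=\sum_{i=1}^m w_ie^{-y_if_k(x_i)},\qquad \Gamma(k)=\ln\frac{L(k)}{\min L}.$$

Always $0\le\Gamma\le2n\lambda$. The boosting distribution of a state is $D_k(i)=w_ie^{-y_if_k(x_i)}/L(k)$.

### 2.1. Free order algorithm

Given a sequence of indices $j(1),j(2),\dots$, begin with $k^0=0$. Then for $s=1,2,\dots$:

(i) Hold $k_j$ fixed for all $j\ne j(s)$.

(ii) Replace $k_{j(s)}$ by the function that minimizes $L$, and call the new state $k^s$.

The minimizer in (ii) is unique by strict convexity. It is the truncated PAV solution of Wilbur, Yeganova, and Kim (2005, Corollary 1). A *pass* is a run of consecutive steps in which every index occurs. PAV-AdaBoost.finite is the case in which each pass is $1,\dots,n$, and we then speak of *rounds*.

## 3. The rate of convergence

**Theorem 1.** *Let $\Gamma_t$ be the gap after $t$ consecutive passes of Algorithm 2.1, begun at any state. Put $\Lambda=n\max(\lambda,1)$ and $p=2^{\lfloor n/2\rfloor}$. Whatever the lengths of the passes,*

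$$\Gamma_t\le 80\Lambda^2\,t^{-1/(p-1)}. \tag{1}$$

*If no pass has more than $P$ steps, then also*

$$\Gamma_t\le\frac{8n^2P\lambda^2+2n\lambda}{t}. \tag{2}$$

**Proof:** Write $\Phi=\ln L$, $\Phi_s=\Phi(k^s)$, and $D_s=D_{k^s}$. Let $\|\cdot\|$ be the $\ell_1$ norm. The definition of relative entropy gives

$$\Phi(k)-\Phi(k')+\mathrm{KL}(D_k\|D_{k'})=\langle D_k,\,y(f_{k'}-f_k)\rangle. \tag{3}$$

The optimality condition for step $s$, with $j=j(s)$, is

$$\langle D_s,\,y\,(k'_j-k^s_j)\circ h_j\rangle\le0\quad\text{for every state }k'. \tag{4}$$

Taking $k'=k^{s-1}$ and using Pinsker's inequality $\mathrm{KL}(D\|D')\ge\frac12\|D-D'\|^2$, we obtain

$$\|D_s-D_{s-1}\|^2\le2(\Phi_{s-1}-\Phi_s). \tag{5}$$

Now suppose that the steps $u,\dots,v$ use every index in a set $J$, and that $k'$ agrees with $k^v$ outside $J$. For each $j\in J$ apply (4) at the last of these steps that updates $j$. At that step $k_j$ already equals $k_j^v$. Subtracting these inequalities from (3) with $k=k^v$ gives

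$$\Phi_v-\Phi(k')+\tfrac12\|D_v-D_{k'}\|^2\le2n\lambda\max_{u\le s\le v}\|D_v-D_s\|. \tag{6}$$

We may assume $\Gamma_t>0$. For (2), let $u,\dots,v$ be the $t$th pass and let $k'$ be optimal. By (5), (6), and the Cauchy–Schwarz inequality,

$$\Gamma_t^2\le A(\Gamma_{t-1}-\Gamma_t),\qquad A=8n^2P\lambda^2.$$

Hence $1/\Gamma_t-1/\Gamma_{t-1}\ge1/(A+\Gamma_t)\ge1/(A+2n\lambda)$, and (2) follows by summation.

For (1) we must bound the movement of $D_s$ without counting steps. Fix $0\le\Delta\le2n\lambda$ and put

$$d=\sqrt{2\Delta}\le2\Lambda,\qquad W_r=40\Lambda\left(\frac d{20\Lambda}\right)^{2^{-\lfloor r/2\rfloor}}.$$

Then $2d=W_0=W_1\le W_2\le\cdots$ and $W_r=\sqrt{40\Lambda W_{r-2}}$. We claim that if the steps $a+1,\dots,b$ use at most $r$ indices and $\Phi_a-\Phi_b\le\Delta$, then

$$d+\max_{a\le s,s'\le b}\|D_s-D_{s'}\|\le W_r. \tag{7}$$

For $r\le1$ this follows from (5), since repeating an update changes nothing. Let $r\ge2$. By induction we may suppose that the set $J$ of indices used has exactly $r$ elements. Among these steps choose a shortest run $u,\dots,v$ that uses all of $J$. By minimality its first and last indices each occur in it only once. The steps $u+1,\dots,v-1$ therefore use only $r-2$ indices. The induction hypothesis, together with (5) for step $v$, gives

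$$\max_{u\le s\le v}\|D_v-D_s\|\le W_{r-2}. \tag{8}$$

Every state $k^s$ with $a\le s\le b$ agrees with $k^v$ outside $J$, whether it comes before or after $v$. Since $d^2\le2\Lambda W_{r-2}$, inequality (6) yields

$$\|D_v-D_s\|^2\le d^2+4\Lambda W_{r-2}\le6\Lambda W_{r-2}.$$

The left side of (7) is thus at most $(\sqrt2+2\sqrt6)\sqrt{\Lambda W_{r-2}}\le W_r$. This proves the claim.

Now take $\Delta=\Gamma_{t-1}-\Gamma_t$ and choose a shortest run in the $t$th pass that uses all $n$ indices. By (8), and (6) with $k'$ optimal, $\Gamma_t\le\Gamma(k^v)\le2\Lambda W_{n-2}$. In terms of $a_t=\Gamma_t/(80\Lambda^2)\le1/80$ this says

$$a_{t-1}\ge a_t\left(1+\tfrac52a_t^{p-1}\right).$$

With $B=a_t^{p-1}\le1/80$ it follows that

$$a_{t-1}^{1-p}\le\frac1{B(1+\frac52B)}\le\frac1B-1=a_t^{1-p}-1.$$

Therefore $a_t^{1-p}\ge t$, which is (1). □

The theorem of Wilbur, Yeganova, and Kim is contained in the cyclic case of the following corollary.

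**Corollary 1.** *Let $k^*$ be optimal and put $u_i=y_i(f_k(x_i)-f_{k^*}(x_i))$. Then*

$$\sum_iD_{k^*}(i)\,(e^{-u_i}-1+u_i)\le e^{\Gamma(k)}-1.$$

*In particular, if every index is updated infinitely often, then $f_{k^s}\to f_{k^*}$ pointwise on $X$.*

**Proof:** We have $\sum_iD_{k^*}(i)e^{-u_i}=e^{\Gamma(k)}$, and optimality gives $\sum_iD_{k^*}(i)u_i\le0$. This is the inequality. The convex function $e^{-u}-1+u$ is positive except at $0$, so convergence follows from (1). □

The usual smoothing has $\lambda$ of order $\ln m$. In that case (2) shows that $O(n^3\ln^2m/\varepsilon)$ rounds reach gap $\varepsilon$. Each round takes $O(nm)$ operations once the scores are sorted.

## 4. The cost of cycling

For the cyclic order the leading term of (2) is $8n^3\lambda^2/t$. Only the numerical constant in this term can be improved.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $n\ge6$, every $\lambda>0$, and all sufficiently large $t$, there are a training set with unit weights and $n$ weak hypotheses for which PAV-AdaBoost.finite has $\Gamma_t\ge c\,n^3\lambda^2/t$.*

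**Proof:** We first study a sequence of projections in $\mathbb R^3$. Let $N=\lfloor n/2\rfloor$, $\varphi=2\pi/N$, and $a=1/(Nt)$. Define a small angle $\vartheta>0$ by $\sin^2\vartheta\,(1-\cos\varphi)=a$, and put

$$e_s=(\sin\vartheta\cos s\varphi,\ \sin\vartheta\sin s\varphi,\ \cos\vartheta).$$

Then $e_{s+N}=e_s$ and $\langle e_0,e_1\rangle=1-a$. Choose $b\perp e_0$ with $|b|=\lambda N^2\sqrt a/36$, and define

$$r_0=-b,\qquad r_s=r_{s-1}-\langle r_{s-1},e_s\rangle e_s. \tag{9}$$

Collecting the increments, write $r_s=\sum_{j=1}^Nc_j(s)e_j-b$. All limits below are for $t\to\infty$.

Let $\tilde r_s\in e_0^\perp$ be $r_s$ rotated by $-s\varphi$ about the third axis. In the basis $(\cos\vartheta,0,-\sin\vartheta)$, $(0,1,0)$ we have

$$\tilde r_s=\begin{pmatrix}\cos\varphi+a&\cos\vartheta\sin\varphi\\-\cos\vartheta\sin\varphi&\cos\varphi\end{pmatrix}\tilde r_{s-1}.$$

This matrix has determinant $1-a$ and tends to a rotation with nonreal eigenvalues. It therefore has an eigenvalue $\mu\to\omega=e^{i\varphi}$ with $|\mu|^2=1-a$. Moreover $\tilde r_s=\mathrm{Re}(\mu^s\xi)$ for an eigenvector $\xi$ that satisfies $|\mathrm{Re}(\zeta\xi)|\sim|b|$ uniformly over $|\zeta|=1$.

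The characteristic polynomial has the value $-a(1+\omega)$ at $\omega$. Hence

$$|1-\mu^N|\sim N|\omega-\mu|=\frac{Na|1+\omega|}{|\omega-\bar\mu|}\sim\frac{Na}{2\sin(\varphi/2)}\ge\frac{N^2a}{2\pi}.$$

The coefficient added at step $s$ is $-\langle\tilde r_{s-1},e_1\rangle=\mathrm{Re}(\gamma\mu^{s-1})$ for a constant $\gamma$. The projection of $e_1$ on $e_0^\perp$ has length at most $\sqrt{2a}$, so $|\gamma|\le(1+o(1))\sqrt{2a}\,|b|$. Each $c_j(s)$ is the real part of a geometric sum with ratio $\mu^N$. Thus for large $t$ and all $j$ and $s$,

$$|c_j(s)|\le\frac{2|\gamma|}{|1-\mu^N|}\le\frac{18|b|}{N^2\sqrt a}=\frac\lambda2. \tag{10}$$

Also $|r_{Nt}|^2\sim(1-a)^{Nt}|b|^2\sim|b|^2/e$.

We next realize (9) by boosting. Let $(x,y)$, with $x$ on the unit sphere, have density proportional to $e^{y\langle x,b\rangle}$. Up to a constant factor, the expected loss of a score $f$ is $E\cosh(f(x)-\langle x,b\rangle)$ with $x$ uniform. Take

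$$h_{2j-1}(x)=\langle x,e_j\rangle,\qquad h_{2j}=-h_{2j-1}.$$

If $n$ is odd take $h_n=0$. Its function remains $0$ by symmetry.

Suppose all current functions are linear and we update the one belonging to a nonconstant hypothesis $h$. Conditionally on $h$, the component of $x$ orthogonal to the direction of $h$ is symmetric. The loss of a new function $g$ therefore has the form

$$\int_{-1}^1\cosh(g(h)-Ah)\,w(h)\,dh,$$

where $w$ is positive and even and $A$ is the slope that performs the projection (9). If $0\le A\le\lambda$, the minimizer is $g(h)=Ah$. If $A<0$ it is $g=0$, because the minimizer is odd by uniqueness, and so is nonnegative for $h>0$.

Let $c^+$ and $c^-$ be the slopes for $h_{2j-1}$ and $h_{2j}$. Their two updates first set $c^+\leftarrow\max(0,c_j(s)+c^-)$ and then set $c^-\leftarrow\max(c^-,-c_j(s))$. By (10) and induction, $c^-\le\lambda/2$ and $c^+\le\lambda$, so truncation never intervenes. After the two updates $c^+-c^-=c_j(s)$, so together they perform one step of (9).

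The optimal loss is $1$, since $\cosh\ge1$ and $r_s\to0$ as $s\to\infty$. The gap after $t$ rounds is therefore

$$\ln E\cosh\langle x,r_{Nt}\rangle\sim\frac{|r_{Nt}|^2}6\sim\frac{N^3\lambda^2}{6e\cdot36^2\,t}. \tag{11}$$

Finally fix $t$ and draw $m$ independent points from this distribution. Bounded monotonic functions have finite $L_1$ bracketing numbers, and hence so do the functions $e^{-yf_k}$. The average loss thus converges almost surely to the expected loss, uniformly over all states (van der Vaart & Wellner, 1996, Theorems 2.4.1 and 2.7.5).

Extend the sample functions monotonically, keeping the bound $\lambda$. If the sample state before an update converges in $L_2$ to the population state, then the sample update minimizes the population problem up to $o(1)$. That problem is strongly convex in $L_2$, so the updated state converges too. By induction over the $nt$ updates, the sample gap converges to the left side of (11). A sufficiently large sample is the required training set. □

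## 5. The cost of an arbitrary order

The exponent in (1) halves, roughly, whenever two hypotheses are added. This loss is real.

**Theorem 3.** *Let $n\ge5$, $K=\lfloor(n-5)/2\rfloor$, and $\lambda>0$. There is a constant $C=C(n,\lambda)$ with the following property. For all sufficiently large $t$ there are a training set with unit weights, $n$ weak hypotheses, and an order consisting of $t$ passes for which Algorithm 2.1, begun at $0$, has*

$$\Gamma_t\ge t^{-1/2^K}(\ln t)^{-C}.$$

Theorems 1 and 3 together determine the exponent to within a factor of eight.

**Corollary 2.** *Fix $n\ge5$ and $\lambda>0$. Let $t(\varepsilon)$ be the least number of passes that guarantees gap at most $\varepsilon$ for all training sets, hypotheses, and orders. As $\varepsilon\to0$,*

$$2^{\lfloor(n-5)/2\rfloor}-o(1)\le\frac{\ln t(\varepsilon)}{\ln(1/\varepsilon)}\le2^{\lfloor n/2\rfloor}-1+o(1).$$

A mechanical picture explains our terminology. A small load hangs from two elastic clamps. Releasing them in turn hands the load back and forth, and each handover lets it slip. If a handover is made in many small installments, the slip is much smaller. A second pair of clamps, acting through levers, administers the installments. Its own handovers are administered by a third pair, and so on. We construct this system exactly here, and the appendix turns it into a training set.

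### 5.1. The clamp system

Let $q$ be a large integer. The letter $Q$ denotes a bound of the form $q^{C}$ with $C$ depending only on $K$. It may change from one occurrence to the next. We also use two small numbers $\rho$ and $\eta$, on which no $Q$ depends. They are negative powers of $q$, chosen so that $Q\rho\le\min(\lambda,1)$ and $Q\eta\le\rho$ for each of the finitely many $Q$ below. For $0\le i\le K$ put

$$r_i=2^{-q2^i},\qquad\delta_i=\eta r_i,\qquad T_i=r_i/r_K,\qquad M=T_0/r_K.$$

Thus $\delta_{i+1}=r_i\delta_i$, $T_{i+1}=r_iT_i$, and $\delta_i/T_i=\delta_K$.

There is a *clamp* $(i,b)$ for each $0\le i\le K$ and $b\in\{0,1\}$. Its share of the load at time $s$ is

$$\pi_{ib}(s)=1-\mathrm{dist}(s/T_i,\ b+2\mathbb Z).$$

Note that $\pi_{i0}+\pi_{i1}=1$. A clamp is *idle* when its share is zero, which happens once in every $2T_i$ integer times. The interval between two such times is a *grip*.

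For $i\ge1$, let $\theta_{ib}$ be, during each grip, the value of $\pi_{i-1,1}$ at the midpoint of that grip. Since $\pi_{i-1,1}$ is affine between consecutive multiples of $T_i$,

$$\sum_b\pi_{ib}(s)\theta_{ib}=\pi_{i-1,1}(s),\qquad|\theta_{ib}-\pi_{i-1,1}(s)|\le r_{i-1}. \tag{12}$$

At an idle time this holds with either of the adjoining grips. Each $\theta_{ib}$ is a multiple of $r_{i-1}$ in $[0,1]$. We may therefore write $\theta_{ib}=\sum_l\gamma_l\beta_l$ with bits $\beta_l$, where $(\gamma_l)=(\frac12,\frac14,\dots,r_{i-1},r_{i-1})$ has sum $1$. We suppress $(i,b)$ from quantities indexed by $l$.

The system has a variable $v$ and variables $p_{ib}$ for $i<K$, with the convention $p_{Kb}=0$. Each clamp has a variable $\alpha_{ib}$. A clamp with $i\ge1$ also has variables $o_l$, $a_{ld}$, and $u_{ld}\ge0$ for each $l$ and $d\in\{0,1\}$. We call $\alpha_{ib}$ and the $a_{ld}$ the *settings* of the clamp. Let $z$ be the vector of all these variables.

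Each clamp has a main linear form,

$$v-r_0p_{0b}-\alpha_{0b}\quad(i=0),\qquad\sum_l\gamma_lo_l-r_ip_{ib}-\alpha_{ib}\quad(i\ge1). \tag{13}$$

For $i\ge1$ it also has the selector forms

$$p_{i-1,d}-o_l+u_{ld}-a_{ld}. \tag{14}$$

There are at most $Q$ variables and forms in all.

At time $s$ we assign to each form $\ell$ a *force* $\phi_\ell(s)$. The main form of $(i,b)$ receives

$$\sigma_{ib}(s)=\delta_ie^{-v(s)}\pi_{ib}(s).$$

Its selector $(l,d)$ receives $\gamma_l\sigma_{ib}(s)$ if $d=\beta_l$, and $0$ otherwise. Consider the linear function

$$\Psi_s(z)=\sum_\ell\phi_\ell(s)\,\ell(z)-\delta_0e^{-v(s)}v. \tag{15}$$

The coefficients of $v$ and of each $o_l$ vanish. The coefficient of $p_{i-1,1}$ is $\sum_b\theta_{ib}\sigma_{ib}-r_{i-1}\sigma_{i-1,1}$, which vanishes by (12). The same holds for $p_{i-1,0}$, with $1-\theta_{ib}$ in place of $\theta_{ib}$. Hence $\Psi_s$ involves only the settings of clamps that are not idle and the variables $u_{l\beta_l}$. The latter have nonnegative coefficients.

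**Lemma 1.** *For each form $\ell$ let $\chi_\ell$ be an increasing $Q$-Lipschitz function with $\chi_\ell(0)=0$. For large $q$ there are vectors $z(0),\dots,z(M)$ such that:*

(i) *$\ell(z(s))=\chi_\ell(\phi_\ell(s))$ for every $\ell$, all $u_{ld}\ge0$, and all $u_{l\beta_l}=0$;*

(ii) *the settings of a clamp differ in $z(s-1)$ and $z(s)$ only if it is idle at time $s$;*

(iii) *all variables are at most $2\rho$ in absolute value, and $|v(s)|\le\rho/4$.*

**Proof:** Put $a_{l\beta_l}=u_{l\beta_l}=0$ and $a_{l,1-\beta_l}=\rho$. The selector equations in (i) are then solved by

$$o_l=p_{i-1,\beta_l}-\chi(\gamma_l\sigma_{ib}),\qquad u_{l,1-\beta_l}=\rho+o_l-p_{i-1,1-\beta_l}, \tag{16}$$

where $\chi$ belongs to the selector $(l,\beta_l)$. The main equations become

$$(1-\theta_{ib})p_{i-1,0}+\theta_{ib}p_{i-1,1}-r_ip_{ib}-\alpha_{ib}=E_{ib}(\sigma_{ib}). \tag{17}$$

Here we set $p_{-1,0}=p_{-1,1}=v$ and $\theta_{0b}=0$. The function $E_{ib}$ is fixed during a grip. It is increasing, $Q$-Lipschitz, and zero at zero. At time $0$, put $v$ and all $p_{ib}$ equal to $0$ and solve (17) for the $\alpha_{ib}$.

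Suppose $z(s-1)$ has been constructed with $|v(s-1)|\le1$. We reach $z(s)$ by a move followed by a reset. In the move all settings are held fixed, and the $p_{Kb}$ are temporarily allowed to vary. Writing $\Delta$ for increments, we preserve (17) by defining successively

$$r_i\Delta p_{ib}=(1-\theta_{ib})\Delta p_{i-1,0}+\theta_{ib}\Delta p_{i-1,1}-\Delta E_{ib}. \tag{18}$$

Only $\Delta v$ remains to be chosen. Let $\mu_i=\sum_b\pi_{ib}(s)\Delta p_{ib}$ and $\mu_{-1}=\Delta v$. By (12),

$$r_i\mu_i=\mu_{i-1}-\sum_b\pi_{ib}(s)\Delta E_{ib}. \tag{19}$$

Multiplying by $\delta_i$ and summing, we see that $\mu_K=0$ exactly when

$$\delta_0\Delta v=\sum_{i,b}\delta_i\pi_{ib}(s)\Delta E_{ib}. \tag{20}$$

The right side is a continuous non-increasing function of $\Delta v$. At $\Delta v=0$ its absolute value is at most $Q\delta_0\delta_K$, because $\delta_i|\Delta\pi_{ib}|=\delta_K$. So (20) has a solution with $|\Delta v|\le Q\delta_K$, and we take it. Since $T_K=1$, one clamp of level $K$ now has share $1$ and the other is idle. For the former, $\mu_K=0$ says that $p_{Kb}$ is still zero.

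In the reset we put $p_{ib}=0$ for every idle clamp and give that clamp the bits of its next grip. We then solve (17) for the $\alpha_{ib}$ of the idle clamps. The other equations are undisturbed. Indeed, if $(i-1,d)$ is idle and $(i,b)$ is not, then (12) shows that $p_{i-1,d}$ has coefficient zero in (17). Both $p_{Kb}$ are now zero, (ii) holds, and (16) gives the remaining variables.

It remains to bound the variables. In the move every $|\Delta\sigma_{ib}|$ and $|\Delta E_{ib}|$ is at most $Q\delta_K$. Applying (19) downward from $\mu_K=0$ gives $|\mu_i|\le Q\delta_K$. By (18), $r_0|\Delta p_{0b}|\le Q\delta_K$. For $i\ge1$, (12) and (18) give

$$r_i|\Delta p_{ib}|\le|\mu_{i-1}|+r_{i-1}|\Delta p_{i-1,1}-\Delta p_{i-1,0}|+|\Delta E_{ib}|.$$

Thus $r_i|\Delta p_{ib}|\le Q\delta_K$ at every level. Since $p_{ib}$ is reset every $2T_i$ steps,

$$|p_{ib}|\le QT_i\delta_K/r_i=Q\eta.$$

To bound $v$, let

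$$U=\sum_{i,b}\int_0^{\sigma_{ib}}\sigma\,dE_{ib}(\sigma).$$

Then $0\le U\le Q\delta_0^2$, and a reset does not change $U$. Multiply (20) by $e^{-v(s)}$. Up to errors of at most $Q\delta_K^2$, its left side becomes $-\Delta(\delta_0e^{-v})$ and its right side becomes $\Delta U$. So $\delta_0e^{-v}+U$ changes by at most $Q\delta_K^2$ per step. Because $M\delta_K^2=\eta\delta_0$, we obtain $|e^{-v(s)}-1|\le Q\eta$ for $s\le M$.

These estimates used only $|v|\le1$ at earlier times, so they are uniform in $s$ and the induction continues. By (16) and (17), the $o_l$ and $\alpha_{ib}$ are also bounded by $Q\eta$, and $0\le u_{l,1-\beta_l}\le2\rho$. This completes (i) and (iii). □

## 6. Discussion

Several ingredients of our proofs have a history. The proof of (2) adapts to $n$ constrained blocks the use of Pinsker's inequality in the analysis of Sinkhorn's algorithm (Altschuler, Weed, & Rigollet, 2017; Dvurechensky, Gasnikov, & Kroshnin, 2018; Peyré, 2026). Induction on the number of distinct factors in a product goes back to Amemiya and Ando (1965). In (7) the bound $\lambda$ makes such an induction quantitative, and the choice of a shortest run lets it advance by two indices at a time.

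Nearly parallel directions are the usual source of slow cyclic methods for quadratic problems (Sun & Ye, 2021; Evron et al., 2022; Yu & Diakonikolas, 2026). Theorem 2 obtains this effect under the exponential loss, the order constraints, and the truncation. Using a few operators to simulate many small and almost lossless steps is the idea behind the divergent products of projections of Kopecká and Müller (2014), who built on work of Paszkiewicz. Reducing linear equations to short ones with unit coefficients, as we do in the appendix, is also a familiar device (Itai, 1978). The principal new results are (1) and Theorems 2 and 3.

The proof of Theorem 1 uses only that each component ranges over a compact convex class of functions bounded by $\lambda$. It therefore also covers binned scores and partially ordered scores.

The lower bounds concern the worst case, and their training sets depend on $t$. We have not found the exact exponent in Corollary 2. In particular, a uniform rate of order $1/t$ holds in every order when $n\le3$ and fails when $n\ge7$, while our theorems leave $n=4,5,6$ undecided.

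## Appendix

Here we prove Theorem 3 by making Algorithm 2.1 follow the vectors of Lemma 1.

*Chains.* Let $h_j$ take values in $\{0,\pm1,\dots,\pm d_j\}$. An odd function $k_j$ is then given by a *block* of variables

$$0\le k_j(1)\le\dots\le k_j(d_j)\le\lambda.$$

Call a linear function *simple* if it contains at most one variable from each block and its coefficients are $\pm1$. Consider any positive combination of exponentials of simple functions in which every variable occurs.

For a term $w\exp(\sum_j\pm k_j(l_j))$, make a point of weight $w/2$ and label $-1$ with $h_j=\pm l_j$. Put $h_j=0$ for the blocks that do not occur in the term. Add the mirror image of this point, with all scores and the label negated. On odd states the loss equals the given combination. The loss is invariant under $k_j(h)\mapsto-k_j(-h)$ applied to all $j$. Since updates are unique, all states reached from $0$ are odd. Thus Algorithm 2.1 performs exact block minimization of the given combination.

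Uniqueness also makes the outcome of a finite run continuous in the weights, and $\min L$ is continuous in them as well. With an arbitrarily small change in the gap we may therefore make the weights rational. Scaling and repeating points then makes them all equal to one.

We use one block for each clamp and three *working* blocks, which makes $2K+5$ in all. If $n=2K+6$ we add the constant hypothesis $0$, whose updates change nothing. At *stage* $s$ the working blocks and the blocks of idle clamps are called *free*. The others are *frozen*.

*The clock.* We include variables $c_0,\dots,c_M$ and set $c_{-1}=\rho$ and $c_{M+1}=0$. The variable $c_\tau$ belongs to the block of level $K$ that is free at stage $\tau$. The clock variables occupy the lowest positions of these two blocks, with larger $\tau$ lower.

Their intended values $c_\tau(s)$ start from zero. At stage $s=0,1,\dots,M$, every $c_\tau$ with $\tau\equiv s\pmod2$ is replaced by the average of $c_{\tau-1}$ and $c_{\tau+1}$. By induction,

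$$\rho\ge c_0(s)\ge\dots\ge c_M(s)\ge0,\qquad c_\tau(s)>0\iff\tau\le s. \tag{21}$$

*Storing the system.* Each setting $\zeta$ is represented as $\zeta(0)+\zeta^+-\zeta^-$. Here $\zeta^+$ and $\zeta^-$ are two increments $k_j(l)-k_j(l-1)$ reserved for it in the block of its clamp, above any clock variables. At time $s$ they take the positive and negative parts of $\zeta(s)-\zeta(0)$. Each $u_{ld}$ is represented by one increment at the bottom of the first working block, so monotonicity enforces $u_{ld}\ge0$.

The variables $v$, $p_{ib}$, $o_l$, and all those introduced below are *floating*. This means that each is a variable of a working block minus a constant, which we choose later.

*Computing the forms.* Each form $\ell$ in (13) and (14) is now a constant plus a sum of at most $Q$ stored variables, with repetitions allowed. The coefficients are $\pm2^{-h}$ with $0\le h\le Q$. We evaluate this sum by a tree of at most $Q$ copies, additions, and halvings. Each operation introduces new floating variables and equally many *residuals*, whose vanishing expresses the operation:

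- A copy has the residual $x'-x$.
- An addition has the residual $x'\pm x\pm\tilde x$.
- A halving has the residuals $x'+x''-x$ and $x'-x''$, and its output is $x'$.

With three working blocks, the new variables can always be placed so that each residual is a simple function plus a constant. If two summands lie in the same block we first copy one of them. The last residual is the final output plus the constant term of $\ell$.

Eliminating the new variables gives an identity

$$\ell=\sum_\nu\kappa_\nu R_\nu$$

in the residuals $R_\nu$. The last coefficient is $1$, and all $|\kappa_\nu|\le1$ because each output is used once. Put

$$\chi_\ell(\phi)=\sum_\nu\kappa_\nu\operatorname{arsinh}(\kappa_\nu\phi).$$

This function is increasing and $Q$-Lipschitz, and it does not depend on the constant term of $\ell$. Let $z(s)$ be given by Lemma 1 for these functions.

At time $s$ choose the new variables so that $R_\nu=\operatorname{arsinh}(\kappa_\nu\phi_\ell(s))$ for all residuals but the last. By Lemma 1(i) the same equation then holds for the last. At these values

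$$\nabla\sum_\nu\cosh R_\nu=\phi_\ell(s)\sum_\nu\kappa_\nu\nabla R_\nu=\phi_\ell(s)\nabla\ell. \tag{22}$$

Call the stored variables introduced so far, other than the clock, the *main* variables. There are at most $Q$ of them. To each main variable $x$ attach $g$ further halvings in succession, with output $\hat x$. The integer $g$ will be chosen below. The residuals $R'$ of these halvings have intended value $0$, which makes $\hat x=2^{-g}x$. We have now specified a point $k(s)$ for each $0\le s\le M$.

We also specify a comparison point $k^\sharp$. It has $v=\alpha_{00}=\alpha_{01}=\rho$ and all other coordinates of $z$ equal to zero, so every form vanishes. All its residuals are zero, and its clock is that of $k(M)$.

At all these points the main variables are bounded by $Q\rho$. The variables of the $h$th further halving are bounded by $2^{-h}Q\rho$. The sum of these bounds is at most $Q\rho$ whatever the value of $g$, and the clock occupies only $[0,\rho]$. We can therefore give each floating variable its own subinterval of $[0,\lambda]$, above the positions used for the $u_{ld}$. This fixes the constants and makes all the specified points valid states.

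*The loss.* Define

$$G=\delta_0e^{-v}+\sum\cosh R_\nu+\frac1g\sum\cosh R'+\frac1{M+2}\sum_{\tau=0}^{M+1}\cosh(c_\tau-c_{\tau-1}),$$

where the first sum runs over the residuals of all forms. This is a positive combination of exponentials of simple functions. We have $G(k(M))\le Q$. By Lemma 1(iii),

$$G(k(M))-G(k^\sharp)\ge\delta_0(e^{-v(M)}-e^{-\rho})\ge\delta_0\rho/4.$$

Consequently

$$\ln\frac{G(k(M))}{G(k^\sharp)}\ge\frac{\delta_0\rho}{Q}=2^{-q}q^{-O(1)}. \tag{23}$$

Let $k(-1)$ be the zero state. The blocks frozen at stage $s$ agree in $k(s-1)$ and $k(s)$. For $s\ge1$ this follows from Lemma 1(ii) and the placement of the clock. For $s=0$ it holds because all their increments and clock variables are zero.

We claim that $k(s)$ minimizes $G$ among the states $k$ with these frozen blocks. At $k(s)$ the terms in $R'$ have zero gradient, and the clock sum has zero derivative in each free clock variable. By (15) and (22), the derivative of $G$ in the direction $k-k(s)$ is therefore $\Psi_s(z)-\Psi_s(z(s))$, where $z$ is the vector represented by $k$. The frozen settings are unchanged, and each $u_{l\beta_l}$ can only increase from zero. The derivative is thus nonnegative, and convexity proves the claim.

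*Breaking ties.* The minimizer $k(s)$ need not be unique. We use the clock to select it. Let

$$H=\sum_{x\text{ main}}\left[\Big(1+\sum_{\tau=0}^Me^{c_\tau}\Big)e^{\hat x}+\Big(B_x+\sum_{\tau=0}^MB_{x\tau}e^{c_\tau}\Big)e^{-\hat x}\right],$$

with positive coefficients that satisfy

$$B_x+\sum_\tau B_{x\tau}e^{c_\tau(s)}=\Big(1+\sum_\tau e^{c_\tau(s)}\Big)\exp\big(2^{1-g}x(s)\big),\qquad0\le s\le M. \tag{24}$$

Such coefficients exist when $g$ is large. By (21) the matrix $(e^{c_\tau(s)}-1)$ is triangular and invertible, so the equations (24) are linearly independent. As $g\to\infty$, their right sides tend to the values obtained when all coefficients are $1$. Hence there is a solution with all coefficients near $1$. Fix such a $g$.

Each exponent in $H$ is a simple function plus a constant. When the clock has the values $c_\tau(s)$ and all $R'=0$, equation (24) shows that $H$ is minimized only by taking $x=x(s)$ for every main variable.

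We run Algorithm 2.1 on the loss $G+\epsilon H$ with $\epsilon>0$. The clock differences, the $\hat x$, and the $R'$ together determine all variables, so this loss is strictly convex. At stage $s$ let $\bar k^\epsilon$ be its unique minimizer over the free blocks, with the frozen blocks at their current values. Cycle through the free blocks, at least once, until the state is within $\epsilon$ of $\bar k^\epsilon$. This takes finitely many updates, by compactness and Theorem 1 with the frozen hypotheses absorbed into the weights.

We show by induction that the state after stage $s$ tends to $k(s)$ as $\epsilon\to0$. The frozen blocks converge to those of $k(s)$ by the induction hypothesis. Pass to any subsequence along which $\bar k^\epsilon$ has a limit $k'$. Since the set of states is a product over the blocks, $k'$ minimizes $G$ with the frozen blocks of $k(s)$.

Let the linear map $S$ list the frozen variables and all simple functions occurring in $G$. Both $k'$ and $k(s)$ are minimizers, so strict convexity of the exponential gives $Sk'=Sk(s)$. Because $G$ depends only on $Sk$, the point $\bar k^\epsilon$ minimizes $H$ on the polytope of states with $Sk=S\bar k^\epsilon$.

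We now use the theorem of Hoffman (1952). For each matrix $A$ there is a constant $C_A$ such that, whenever $\{k:Ak\le d\}$ is nonempty, its distance from any point $k_0$ is at most $C_A\|(Ak_0-d)^+\|$. Since $S\bar k^\epsilon\to Sk(s)$, our polytopes contain points that tend to $k(s)$. It follows that $H(k')\le H(k(s))$.

The equality $Sk'=Sk(s)$ also shows that $k'$ has the clock values $c_\tau(s)$ and has all $R'=0$. By the choice of $H$ we conclude that $k'=k(s)$, which completes the induction. For sufficiently small $\epsilon$, the gap after stage $M$ is therefore at least half the left side of (23).

*Counting passes.* Every clamp is idle at least once in any $2T_0$ consecutive stages. The run thus contains at least

$$\frac M{2T_0}=2^{q2^K-1}$$

passes, where the constant hypothesis, if present, is updated at each stage. Given $t$, take the least $q$ for which this number is at least $t$, and merge passes so that there are exactly $t$. Then $2^q\le4t^{1/2^K}$ and $q=O(\ln t)$. Inequality (23), followed by the passage to unit weights, gives

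$$\Gamma_t\ge t^{-1/2^K}(\ln t)^{-C}.$$

This proves Theorem 3. □
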